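# A SHORT PROOF OF CONVERGENCE FOR RIEMANNIAN PHASE RETRIEVAL WITH SUB-GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xia showed that the truncated Riemannian gradient descent algorithm (TRGrad) recovers a signal in $\mathbb R^n$ at a geometric rate from $m=O(n)$ phaseless sub-Gaussian measurements. This paper gives a short proof of their theorem. Both the initialization and the iteration are controlled by one inequality for weighted sample covariance matrices. It holds for all bounded weights simultaneously, and it follows from the scalar Bernstein inequality on a $1/4$-net. No restricted isometry property, weak correlation property or covering of the possible iterates is needed. We also account for the empirical estimate of the fourth moment used by the algorithm.

**Keywords.** Bernstein inequality; Phase retrieval; Riemannian optimization; Sub-Gaussian measurements.

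## 1. INTRODUCTION

**1.1. Problem setting.** In real phase retrieval, an unknown vector $x\in\mathbb R^n\setminus\{0\}$ is observed through
$$y_j=(a_j^\top x)^2,\qquad j=1,\dots,m,$$
where $a_j^\top$ are the rows of a known matrix $A\in\mathbb R^{m\times n}$. The data do not determine the sign of $x$, so the object to be recovered is $X=xx^\top$. We use the measurement model of Li and Xia [1].

**Definition 1.1.** (Sub-Gaussian measurements) We call $A$ a sub-Gaussian measurement matrix with parameters $K\ge1$ and $\tau>1$ if its entries are independent copies of a random variable $\phi$ with
$$\mathbb E\phi=0,\qquad \mathbb E\phi^2=1,\qquad \mathbb E\phi^4=\tau,\qquad \|\phi\|_{\psi_2}:=\sup_{p\ge1}p^{-1/2}(\mathbb E|\phi|^p)^{1/p}\le K.$$

**1.2. Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The diagonal part of $W$ is $\operatorname{Diag}(W)$. The relation $f\lesssim g$ means $f\le Cg$ with $C$ depending only on $K$ and $\tau$. In particular, this constant never depends on the truncation level $R$ introduced below. We set
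$$\bar y=\frac1m\sum_{j=1}^m y_j,\qquad S(w)=\frac1m\sum_{j=1}^m w_ja_ja_j^\top\quad(w\in\mathbb R^m),\qquad H=\mathbb E\,S(y),$$
and
$$\alpha=\min\{2,\tau-1\},\qquad \beta=\max\{3,\tau\}.$$

**1.3. Our contributions.** We give a new proof of the main theorem of [1], namely [1, Theorem 3.3]. The original proof establishes a restricted isometry property and a weak correlation property of a truncated sensing operator, uniformly in the current iterate. Because the truncation is discontinuous, this takes a fine net of iterates and a uniform estimate for the discarded rows, adapted from [2]. The proof also has a separate concentration argument for the initialization, and it imports geometric lemmas from [2, 3].

We replace all of this by three observations.

(i) The matrix $S(w)$ is close to $H$ for *every* bounded $w$ that is close to $y$ in the normalized $\ell_1$ norm. To prove this we truncate in the direction of the test vector. The random sums that appear do not involve $w$, so no union bound over $w$ is required.

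(ii) The truncated spectral matrix is such an $S(w)$. The Riemannian gradient at $zz^\top$ is determined by a vector that equals $2S(w)(z-x)$ exactly, for another such $w$.

(iii) Completing a square shows that the retraction contributes only a second-order error.

The only outside results used in the proof are the three textbook facts stated in Section 5.1. The printed statement in [1] needs two corrections, which are described in Remark 3.1. Section 5.2, which is not part of the proof, shows that both are necessary.

**1.4. Related works.** Truncation was used by Chen and Candès [4] to obtain a nonconvex method that succeeds with $O(n)$ Gaussian measurements. Cai and Wei [2] combined it with the Riemannian method of [3], and [1] adapts their algorithm and proof to sub-Gaussian entries. A recent variant with a weighted metric, for Gaussian measurements, is also analyzed through a restricted near-isometry [5]. Other algorithms for sub-Gaussian measurements include PhaseLift [6] and Wirtinger flow [7, 8]. The guarantees in [7, 8] have extra logarithmic factors in the sample size.

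Several of our ingredients are known. The diagonal correction of the spectral matrix goes back to Gao, Liu and Wang [7], and the formula for $H$ is in [1, 7]. That the projected gradient depends on a single matrix-vector product is used for computational purposes in [2, Section 2.3]. Our eigenvector estimate is the rank-one case of the curvature argument of Vu and Lei [9]. Observation (iii) is an explicit case of the fact that metric projections are retractions [10], and the comparison point we use is the factorized retraction of [5]. Observation (i) plays the role often given to uniform bounds on small sets of rows; see, e.g., [11, 12]. What is new here is the reduction of the whole theorem to (i), together with the direct proof of (i).

## 2. TRUNCATED RIEMANNIAN GRADIENT DESCENT ALGORITHM

Fix a truncation level $R\ge4$. For $z\ne0$ and $u=z/\|z\|$, the truncated gradient is
$$G(z)=\frac1m\sum_{j=1}^m\chi_j\big((a_j^\top z)^2-y_j\big)a_ja_j^\top,\qquad \chi_j=\mathbf 1\{|a_j^\top u|\le R,\ y_j\le R^2\bar y\}.$$
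The orthogonal projection of a symmetric matrix $W$ onto the tangent space $T_z=\{zv^\top+vz^\top:v\in\mathbb R^n\}$ is
$$\mathcal P_z(W)=\Phi(u,Wu),\qquad\text{where}\quad \Phi(u,g)=ug^\top+gu^\top-(u^\top g)uu^\top. \tag{2.1}$$
Let $\mathcal T(W)$ be a positive semidefinite matrix of rank at most one that is nearest to $W$ in the Frobenius norm.

> **Algorithm 1** (TRGrad [1])
>
> **Input:** $A$, $y$, $R$, step sizes $\eta_l$, and a value $\hat\tau$ for the fourth moment.
>
> **Initial:** Form
> $$Y=\frac1m\sum_{j=1}^m y_j\mathbf 1\{y_j\le R\bar y\}\,a_ja_j^\top,\qquad M=Y-\frac{\hat\tau-3}{\hat\tau-1}\operatorname{Diag}(Y-\bar yI).$$
> Put $Z_0=\bar y\,u_0u_0^\top$, where $u_0$ is a unit eigenvector for the largest eigenvalue of $M$.
>
> **Loop:** For $l=0,1,\dots$, write $Z_l=z_lz_l^\top$ and put
> $$Z_{l+1}=\mathcal T\big(Z_l-\eta_l\mathcal P_{z_l}(G(z_l))\big).$$

A zero iterate is left unchanged. The factor $1/m$ in $G$ and the factor $R$ in the first test of $\chi_j$ follow the analysis in [1, Sections 3 and 5]. That analysis uses the threshold $R^2\bar y$ in $Y$, while the printed algorithm uses $R\bar y$. Our proof applies verbatim to both.

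The algorithm in [1] takes $\hat\tau$ to be
$$\tau_{\rm emp}=\frac1{mn}\sum_{j,i}A_{ji}^4,$$
whereas the proof there treats $\hat\tau$ as equal to $\tau$. We cover both choices.

## 3. MAIN RESULTS

Replacing $x$ by $tx$ multiplies $X$ and every $Z_l$ by $t^2$. We therefore assume from now on that $\|x\|=1$. The analysis rests on one condition, in which $B$ is a constant depending only on $K$, supplied by Lemma 3.1.

**Condition: Weight Stability (WS($R$)).** The matrix $A$ satisfies WS($R$) if
$$\|A\|^2\le4m,\qquad|\bar y-1|\le R^{-4},\qquad\frac1m\sum_{j=1}^m y_j\mathbf 1\{y_j>R/2\}\le BR^{-4}, \tag{3.1}$$
and
$$\|S(w)-H\|\le BR^{-2}+\frac Rm\|w-y\|_1\qquad\text{for all }w\in[-2R^2,2R^2]^m. \tag{3.2}$$

The next two theorems are deterministic. Their constants $C_1$ and $C_2$ depend only on $K$ and $\tau$.

**Theorem 3.1.** (General convergence result) *Suppose that WS($R$) holds. Let $Z=zz^\top$ satisfy $\varepsilon:=\|Z-X\|_F\le1/R$, and let $0<\eta\le1$. Then $Z^+=\mathcal T(Z-\eta\mathcal P_z(G(z)))$ satisfies*
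$$\|Z^+-X\|_F\le\Big(\max\{1-\eta\alpha,\ \eta\beta-1\}+C_1\eta\,(R^{-2}+R\varepsilon)\Big)\varepsilon.$$

**Theorem 3.2.** (Initialization result) *If WS($R$) holds and $|\hat\tau-\tau|\le R^{-2}\le(\tau-1)/2$, then $\|Z_0-X\|_F\le C_2R^{-2}$.*

Randomness enters through the following lemmas, in which $A$ is as in Definition 1.1.

**Lemma 3.1.** *There are $B,C_K,c_K>0$, depending only on $K$, such that for every $R\ge4$ and $m\ge C_KR^{10}n$, the condition WS($R$) holds with probability at least $1-\exp(-c_Km/R^{10})$.*

**Lemma 3.2.** *There are $C,c>0$, depending only on $K$ and $R$, such that $\mathbb P(|\tau_{\rm emp}-\tau|>R^{-2})\le\exp(-c\sqrt{mn})$ whenever $mn\ge C$.*

Together these give the theorem of Li and Xia.

**Theorem 3.3.** (Convergence result on sub-Gaussian measurements) *For $K\ge1$ and $\tau>1$ there is $R_0=R_0(K,\tau)$ such that, for each $R\ge R_0$, the following holds with constants $C,c>0$ depending only on $K,\tau,R$. Fix $x\ne0$, let $A$ be as in Definition 1.1, and let $m\ge Cn$. Then, with probability at least*

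- *$1-\exp(-cm)$ if $\hat\tau=\tau$,*
- *$1-\exp(-c\sqrt{mn})$ if $\hat\tau=\tau_{\rm emp}$,*

*Algorithm 1 with any step sizes $0<\eta_l\le2/(\alpha+\beta)$ satisfies*
$$\|Z_{l+1}-X\|_F\le\Big(1-\frac{\alpha\eta_l}2\Big)\|Z_l-X\|_F\qquad\text{for all }l\ge0.$$
*In particular, if $\eta_l\ge\eta>0$ for all $l$, each step contracts the error by the factor $\nu=1-\alpha\eta/2\in(0,1)$.*

**Remark 3.1.** The case $\hat\tau=\tau$ is the one analyzed in [1], and it does not use Lemma 3.2. Our statement departs from the printed form of [1, Theorem 3.3] in two ways.

First, the constants there carry only the subscript $K$. They must also depend on $\tau$, as they do in [1, Theorem 3.2]; see Example 5.1.

Second, for $\hat\tau=\tau_{\rm emp}$ our probability has the form $1-\exp(-c'm)$ in the regime $m=O(n)$, but not when $m/n\to\infty$. Example 5.2 shows that a bound of that form for all $m\ge Cn$ is false. It can be restored without knowing $\tau$ by using $\hat\tau=\frac1{mn}\sum_{j,i}\min\{A_{ji}^4,R^3\}$. The bias of this estimate is at most $\mathbb E\phi^8/R^3\le R^{-2}/2$ for large $R$, so Hoeffding's inequality can replace Lemma 3.2.

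**Remark 3.2.** The step sizes in [1, Theorem 3.1] are smaller than $2/\beta'$, where $\beta'$ is the upper restricted isometry constant. The computation of $\beta'$ in [1, Section 5.4] omits the factor $4$ in $\langle a_ja_j^\top,zv^\top+vz^\top\rangle^2=4(a_j^\top z)^2(a_j^\top v)^2$. With this factor, $\beta'=6+4|\tau-3|\ge\alpha+\beta$, so Theorem 3.3 covers all of those step sizes.

## 4. PROOFS

**4.1. The estimation of expectation.** For symmetric $W$, let $\mathcal L(W)=\mathbb E[(a_1^\top Wa_1)\,a_1a_1^\top]$. By independence, its $(i,k)$ entry is $2W_{ik}$ for $i\ne k$, and $\operatorname{Tr}W+(\tau-1)W_{ii}$ for $i=k$. Hence
$$\mathcal L(W)=(\operatorname{Tr}W)I+2W+(\tau-3)\operatorname{Diag}(W),\qquad H=\mathcal L(X)=I+2X+(\tau-3)\operatorname{Diag}(X). \tag{4.1}$$

**Lemma 4.1.** *The operator $\mathcal H=\mathcal P_x\mathcal L$ on $T_x$ is self-adjoint, and its eigenvalues lie in $[\alpha,\beta]$.*

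*Proof.* For $W,W'\in T_x$, the form $\langle W',\mathcal H(W)\rangle=\mathbb E[(a_1^\top Wa_1)(a_1^\top W'a_1)]$ is symmetric. By (4.1),
$$\langle W,\mathcal H(W)\rangle=(\operatorname{Tr}W)^2+2\sum_{i\ne k}W_{ik}^2+(\tau-1)\sum_iW_{ii}^2.$$
For $W=xv^\top+vx^\top$ we have $\operatorname{Tr}W=2x^\top v=\langle W,X\rangle$, so $0\le(\operatorname{Tr}W)^2\le\|W\|_F^2$. Both bounds follow. $\square$

**4.2. Proof of Theorem 3.1.** Choose the sign of $z$ so that $z^\top x\ge0$, and put
$$h=z-x,\qquad p=\tfrac12(z+x),\qquad\delta=R^{-2}+R\varepsilon.$$
Note that $\varepsilon\le\delta\le2$. Since $Z-X=ph^\top+hp^\top$ and $\|p\|\ge1/2$, we have $\varepsilon^2\ge2\|p\|^2\|h\|^2\ge\|h\|^2/2$. Thus $\|h\|\le\sqrt2\,\varepsilon\le1/2$. Consequently $1/2\le\|z\|\le3/2$, and $u=z/\|z\|$ satisfies $\|u-x\|\le2\|h\|$.

*(a) The gradient.* Since $(a_j^\top z)^2-y_j=2(a_j^\top p)(a_j^\top h)$, we have
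$$g:=G(z)u=2S(w)h,\qquad w_j=\chi_j\,(a_j^\top u)(a_j^\top p).$$
We compare $w$ with $y$, using $1/2\le\bar y\le2$.

If $\chi_j=1$, then $|a_j^\top u|\le R$, and both $|a_j^\top z|$ and $|a_j^\top x|$ are at most $2R$. Hence $|w_j|\le2R^2$. Moreover,
$$w_j-y_j=\tfrac12(a_j^\top u)(a_j^\top h)+\big(a_j^\top(u-x)\big)(a_j^\top x).$$

If $\chi_j=0$ and $y_j\le R/2$, then the failed test must be the first one, so $|a_j^\top u|>R\ge2|a_j^\top x|$. This gives $|a_j^\top x|\le|a_j^\top(u-x)|$. Therefore every $j$ with $\chi_j=0$ satisfies
$$|w_j-y_j|=y_j\le\big(a_j^\top(u-x)\big)^2+y_j\mathbf 1\{y_j>R/2\}.$$

By (3.1) and the Cauchy–Schwarz inequality, $\frac1m\sum_j|a_j^\top v||a_j^\top v'|\le4\|v\|\|v'\|$ for all $v,v'$. Summing over $j$ gives
$$\frac1m\|w-y\|_1\le2\|h\|+8\|h\|+16\|h\|^2+BR^{-4}\lesssim\varepsilon+R^{-4}.$$
Now (3.2) yields $\|S(w)-H\|\lesssim\delta$. Since $\|H\|\lesssim1$ by (4.1), we obtain
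$$\|g-2Hh\|\lesssim\delta\varepsilon,\qquad\|g\|\lesssim\varepsilon. \tag{4.2}$$

*(b) The tangent step.* Let $D=xh^\top+hx^\top\in T_x$, so that $Z-X=D+hh^\top$. Then
$$\mathcal L(D)x=2\,\mathbb E[(a_1^\top x)^2a_1a_1^\top]h=2Hh.$$
By (2.1), $\mathcal H(D)=\Phi(x,2Hh)$ and $\mathcal P_z(G(z))=\Phi(u,g)$. Changing one factor at a time in $\Phi$ and using (4.2), we get
$$\|\mathcal P_z(G(z))-\mathcal H(D)\|_F\le5\|u-x\|\|g\|+3\|g-2Hh\|\lesssim\delta\varepsilon.$$
Put $W=Z-\eta\mathcal P_z(G(z))$ and $\kappa=(\alpha+\beta)/2$. Then
$$W-X=(1-\eta\kappa)(Z-X)+\eta\big[\kappa D-\mathcal H(D)\big]+\eta\big[\kappa hh^\top+\mathcal H(D)-\mathcal P_z(G(z))\big].$$
By Lemma 4.1, the first bracket has Frobenius norm at most $\frac{\beta-\alpha}2\|D\|_F\le\frac{\beta-\alpha}2(\varepsilon+2\varepsilon^2)$. The second has Frobenius norm $\lesssim\delta\varepsilon$. Since $|1-\eta\kappa|+\eta\frac{\beta-\alpha}2=\max\{1-\eta\alpha,\eta\beta-1\}$, it follows that
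$$\|W-X\|_F\le\max\{1-\eta\alpha,\ \eta\beta-1\}\,\varepsilon+C_{K,\tau}\,\eta\delta\varepsilon. \tag{4.3}$$

*(c) The retraction.* Let $d=\frac{\eta}{\|z\|}\big(I-\frac12uu^\top\big)g$, so that $\|d\|\le2\eta\|g\|$. By (2.1),
$$W=zz^\top-zd^\top-dz^\top=(z-d)(z-d)^\top-dd^\top.$$
The matrix $(z-d)(z-d)^\top$ is a candidate in the minimization that defines $Z^+=\mathcal T(W)$. Hence
$$\|Z^+-W\|_F\le\|d\|^2\lesssim\eta^2\varepsilon^2\le\eta\delta\varepsilon.$$
Adding this to (4.3) proves the theorem. $\square$

**4.3. Proof of Theorem 3.2.** Since $1/2\le\bar y\le2$, we have $Y=S(w)$ with $0\le w_j\le2R^2$ and $|w_j-y_j|\le y_j\mathbf 1\{y_j>R/2\}$. So (3.1) and (3.2) give $\|Y-H\|\le2BR^{-2}$.

Write $\gamma=\frac{\tau-3}{\tau-1}$ and $\hat\gamma=\frac{\hat\tau-3}{\hat\tau-1}$. The hypothesis on $\hat\tau$ implies $|\hat\gamma-\gamma|\le4R^{-2}/(\tau-1)^2$. By (4.1), $\operatorname{Diag}(H-I)=(\tau-1)\operatorname{Diag}(X)$, and hence $H-\gamma\operatorname{Diag}(H-I)=I+2X$. Therefore $E:=M-I-2X$ equals
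$$(Y-H)-\hat\gamma\operatorname{Diag}\big(Y-H-(\bar y-1)I\big)-(\hat\gamma-\gamma)\operatorname{Diag}(H-I).$$
Taking the diagonal part does not increase the spectral norm, so $\|E\|\lesssim R^{-2}$.

The matrix $\Delta=u_0u_0^\top-X$ has trace zero and rank at most two, and $2\langle X,\Delta\rangle=-\|\Delta\|_F^2$. Since $u_0^\top Mu_0\ge x^\top Mx$,
$$0\le\langle M,\Delta\rangle=-\|\Delta\|_F^2+\langle E,\Delta\rangle\le-\|\Delta\|_F^2+\sqrt2\,\|E\|\,\|\Delta\|_F.$$
Thus $\|Z_0-X\|_F\le|\bar y-1|+\|\Delta\|_F\le R^{-4}+\sqrt2\|E\|\lesssim R^{-2}$. $\square$

**4.4. Proof of Lemma 3.1.** In this proof the implied constants depend only on $K$. Let $\mathcal N$ be the net of Fact 5.3 with the point $x$ added. For $v\in\mathcal N$, put
$$\xi_j=(a_j^\top v)^2,\qquad\xi_j'=\xi_j\mathbf 1\{\xi_j\le R/2\},\qquad\xi_j''=\xi_j-\xi_j'.$$
The moment bounds of Fact 5.1 and the Cauchy–Schwarz inequality give
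$$\mathbb E\,\xi_1''\le(2/R)^4\,\mathbb E\,\xi_1^5\lesssim R^{-4},\qquad\mathbb E\,y_1\xi_1''\le(2/R)^2\,\mathbb E\,y_1\xi_1^3\lesssim R^{-2}. \tag{4.4}$$

Consider the three averages
$$\frac1m\sum_j\xi_j,\qquad\frac1m\sum_j\xi_j'',\qquad\frac1m\sum_jy_j\xi_j'.$$
In each one, the summands are i.i.d., nonnegative, and bounded by $\xi_j$ or by $Ry_j$. By Fact 5.1, their $\psi_1$ norms are at most $CK^2R$. By Fact 5.2, all three averages are within $R^{-4}$ of their means for every $v\in\mathcal N$, except with probability
$$6(9^n+1)\exp\big(-cm/(K^4R^{10})\big).$$
This is at most $\exp(-c_Km/R^{10})$ when $m\ge C_KR^{10}n$. We work outside this exceptional event.

The first average is at most $2$ on $\mathcal N$, so Fact 5.3 gives $\|A^\top A/m\|\le4$. The first two averages at $v=x$, together with (4.4), give the rest of (3.1).

Now let $w\in[-2R^2,2R^2]^m$ be arbitrary. For $v\in\mathcal N$ we have
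$$w_j\xi_j=y_j\xi_j'+(w_j-y_j)\xi_j'+w_j\xi_j'',\qquad v^\top Hv=\mathbb E\,y_1\xi_1'+\mathbb E\,y_1\xi_1''.$$
Averaging the first identity over $j$ and subtracting the second gives
$$|v^\top(S(w)-H)v|\le R^{-4}+\mathbb E\,y_1\xi_1''+\frac R{2m}\|w-y\|_1+2R^2\big(\mathbb E\,\xi_1''+R^{-4}\big).$$
By (4.4), the terms not involving $w$ sum to $\lesssim R^{-2}$. Applying Fact 5.3 to $S(w)-H$ proves (3.2). $\square$

**4.5. Proof of Lemma 3.2.** Put $N=mn$, $t=R^{-2}/2$ and $V=\min\{\phi^4,N\}$, so that $V\le\sqrt N\phi^2$. By Fact 5.1, there are $\theta\in(0,1]$ and $L$, depending only on $K$, with $\mathbb E(1+\phi^8)e^{\theta\phi^2}\le L$. For $\lambda=\pm\theta/\sqrt N$, the inequality $e^s\le1+s+s^2e^{|s|}$ gives
$$\mathbb Ee^{\lambda V}\le1+\lambda\mathbb EV+L/N\le\exp(\lambda\mathbb EV+L/N).$$
Let $\bar V$ be the average of the $N$ variables $\min\{A_{ji}^4,N\}$. By independence and Markov's inequality,
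$$\mathbb P(|\bar V-\mathbb EV|>t)\le2e^{L-\theta t\sqrt N},\qquad\mathbb P(\bar V\ne\tau_{\rm emp})\le NLe^{-\theta\sqrt N}.$$
Finally, $0\le\tau-\mathbb EV\le\mathbb E\phi^8/N\le t$ for large $N$. These three bounds prove the lemma. $\square$

**4.6. Proof of Theorem 3.3.** Take
$$R_0=\max\Big\{4,\ C_2,\ \sqrt{2/(\tau-1)},\ 2C_1(1+C_2)/\alpha\Big\}.$$
By Lemma 3.1, and by Lemma 3.2 when $\hat\tau=\tau_{\rm emp}$, the hypotheses of Theorem 3.2 hold with the stated probability. On this event, $\varepsilon_l=\|Z_l-X\|_F$ satisfies $\varepsilon_0\le C_2R^{-2}$.

Suppose that $\varepsilon_l\le C_2R^{-2}$. Then $\varepsilon_l\le1/R$ and
$$C_1(R^{-2}+R\varepsilon_l)\le C_1(1+C_2)/R\le\alpha/2.$$
Since $\eta_l\le2/(\alpha+\beta)<1$, Theorem 3.1 applies, and the maximum in it equals $1-\eta_l\alpha$. Hence $\varepsilon_{l+1}\le(1-\alpha\eta_l/2)\varepsilon_l\le C_2R^{-2}$. The theorem follows by induction. $\square$

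## 5. APPENDIX

**5.1. Properties of sub-Gaussian random variables.** Here $C,c>0$ are absolute constants, and $\|\zeta\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\mathbb E|\zeta|^p)^{1/p}$.

**Fact 5.1.** [13, Lemmas 5.5, 5.14 and 5.24] *Under Definition 1.1, for every unit vector $v$ and every $p\ge1$,*
$$\mathbb E|a_1^\top v|^p\le(CK\sqrt p)^p,\qquad\|(a_1^\top v)^2\|_{\psi_1}\le CK^2,\qquad\mathbb E\exp(c\phi^2/K^2)\le e.$$

**Fact 5.2.** (Bernstein inequality, [13, Corollary 5.17 and Remark 5.18]) *If $\zeta_1,\dots,\zeta_m$ are i.i.d. with $\|\zeta_1\|_{\psi_1}\le L$, then for $0<t\le L$,*
$$\mathbb P\Big(\Big|\frac1m\sum_j\zeta_j-\mathbb E\zeta_1\Big|>t\Big)\le2\exp(-cmt^2/L^2).$$

**Fact 5.3.** [13, Lemmas 5.2 and 5.4] *The unit sphere of $\mathbb R^n$ has a $1/4$-net $\mathcal N$ with at most $9^n$ points, and $\|W\|\le2\max_{v\in\mathcal N}|v^\top Wv|$ for every symmetric $W$.*

**5.2. Examples for Remark 3.1.**

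**Example 5.1.** (The constants depend on $\tau$.) For $0<q\le1/2$, let $\phi$ be $0$ with probability $q$, and otherwise $\pm(1-q)^{-1/2}$ with a uniform sign. Definition 1.1 holds with $K=\sqrt2$ and $\tau=1/(1-q)$. With probability at least $(1-q)^{2m}$, the coordinate vectors $e_1$ and $e_2$ give the same data. Any method therefore fails on one of them with probability at least $(1-q)^{2m}/2$. For fixed $m$, this tends to $1/2$ as $q\to0$.

**Example 5.2.** (With $\tau_{\rm emp}$, the failure probability need not be exponentially small in $m$.) Let $\mathbb P(\phi=\sigma k)$ be proportional to $e^{-k^2/4}$ for $k\in\mathbb Z$, where $\sigma>0$ normalizes the variance. Then $\sigma<1$, because $\sum_k(k^2-1)e^{-k^2/4}>0$. Take $n=3$, $x=e_1$, any $R\ge4$ and any $\rho>0$. We show that, for infinitely many $m$, Algorithm 1 with $\hat\tau=\tau_{\rm emp}$ fails to converge to $X$ with probability at least $e^{-2\rho m}$, whatever the step sizes.

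Let $P$ be the law of a row. Condition $P$ on a large centered cube, and approximate the masses by positive rationals, keeping the invariance under coordinate sign changes. Then move a small rational mass $q>0$ from each point $(\pm\sigma,\sigma,-\sigma)$ to the corresponding point $(\pm\sigma,\sigma,\sigma)$. This gives a finitely supported law $Q$ that is invariant under a sign change of the first coordinate. We can arrange that the relative entropy $D(Q\|P)$ is less than $\rho$, and that the first coordinate has second moment greater than $1/2$ under $Q$.

Let $m-1$ be a large multiple of the denominators of $Q$. Consider the event that the first $m-1$ rows have empirical law $Q$ and the last row is $(0,\sigma\lceil m^{1/3}\rceil,0)$. By the method of types [14, Theorem 11.1.4], the first requirement has probability at least $m^{-|\operatorname{supp}Q|}e^{-(m-1)D(Q\|P)}$. The second is independent of it and has probability $e^{-O(m^{2/3})}$. So the event has probability at least $e^{-2\rho m}$ for large $m$.

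On this event $R\bar y\ge1>\sigma^2$, the matrix $Y$ is bounded uniformly in $m$, and
$$Y_{12}=Y_{13}=0,\qquad Y_{23}=4q\sigma^4\,\frac{m-1}m,\qquad\tau_{\rm emp}\ge\frac{\sigma^4m^{1/3}}3.$$
Hence $M-\bar yI\to4q\sigma^4(e_2e_3^\top+e_3e_2^\top)$ as $m\to\infty$. The vector $e_1$ is an exact eigenvector of $M$, and for large $m$ its eigenvalue is not the largest. Thus $Z_0e_1=0$.

If $z\perp e_1$, the coefficient of $a_ja_j^\top$ in $G(z)$ is an even function of $A_{j1}$. The symmetry of the rows then gives $e_1^\top G(z)z=0$, so $\mathcal P_z(G(z))e_1=0$. Since the range of $\mathcal T(W)$ lies in that of $W$, induction gives $Z_le_1=0$ for all $l$. Therefore $\|Z_l-X\|_F\ge1$ for all $l$.
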